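# A linear test for the convergence of A-stable multi-step methods for monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pennanen and Svaiter gave sufficient conditions for a linear multi-step method with summable errors to converge weakly to a zero of every maximal monotone mapping that has one. This paper gives necessary and sufficient conditions. Consider an A-stable method that preserves constants, and a given sequence of step sizes. Assume either that the method is strictly A-stable, or that the step sizes are bounded and do not jump abruptly to or from zero. We prove that the method then converges for all such mappings if and only if it converges for the skew-symmetric linear mappings of the plane. An example shows that this fails when neither assumption holds. For strictly A-stable methods, which include those of Pennanen and Svaiter, and for arbitrary positive step sizes, the test is equivalent to the divergence of an explicit series.

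**Key words.** proximal point algorithm – monotone operator – linear multi-step method – A-stability – variable step size

## 1. Introduction

Let $T:X\rightrightarrows X$ be a maximal monotone mapping on a real Hilbert space. We study the inclusion
$$T(x)\ni0,\tag{1}$$
and always assume that its solution set $Z$ is nonempty. The proximal point algorithm (PPA) [18] solves (1) by applying the implicit Euler scheme to $\dot x\in-T(x)$. Pennanen and Svaiter [17] used a general implicit linear multi-step method instead. With real coefficients $\alpha_j,\beta_j$, step sizes $c_k>0$, and $w^k$ written for their $c_k\tilde v^k$, the method is as follows.

**Algorithm 1**

0. Choose $x^0,\dots,x^{m-1},w^0,\dots,w^{m-1}\in X$ and set $k=m$.
1. Form $s^k=\sum_{j=1}^m(\alpha_jx^{k-j}-\beta_jw^{k-j})$.
2. Compute $x^k=(I+c_kT)^{-1}(s^k)+e^k$, where $e^k$ is an error.
3. Put $w^k=s^k-x^k$, increase $k$ and return to 1.

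Their main result [17, Theorem 1] is that
$$\{x^k\}\text{ and }\{s^k\}\text{ converge weakly to a point of }Z,\text{ and }\|w^k\|\to0,\tag{2}$$
provided that $\sum\|e^k\|<\infty$, $\inf c_k>0$, the method is strongly stable, and
$$\textstyle\sum_j\alpha_j=1,\qquad|\beta_j|\le\alpha_j\text{ for all }j,\text{ strictly for some }j.\tag{3}$$

Negative $\alpha_j$ have been treated for particular families, such as the inertial PPA [1], its relaxed versions [2, 12], and two-step inertia [10]. General affine combinations of past iterates are studied in [6], and backward differentiation formulas for minimization in [9]. These works give sufficient conditions, typically with step sizes bounded away from zero. For the PPA itself the exact condition is known from Brézis and Lions [5]: $\sum c_k^2=\infty$ is sufficient, and a rotation of the plane shows that it is necessary. In numerical analysis, Dahlquist [8] proved that A-stability yields a quadratic Lyapunov function, and Nevanlinna [13] studied the approximation of nonlinear contraction semigroups by multi-step schemes.

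We show that the role of rotations in [5] is part of a general principle. Identify $\mathbb R^2$ with $\mathbb C$, and let $T_\lambda x=i\lambda x$ for $\lambda\in\mathbb R$. A method with given step sizes *passes the linear test* if, for every $\lambda$ and all starting points, its error-free iterates $x^k$ for $T_\lambda$ converge to a zero of $T_\lambda$.

Theorem 1 concerns A-stable methods with $\sum\alpha_j=1$. It says that the linear test is equivalent to weak convergence of $\{x^k\}$ for every $T$, provided that the step sizes are regular or the method is strictly A-stable (Definitions 1 and 2). It applies even to methods that fail for every constant step size.

Theorem 2 makes the test explicit. With a constant step size, (2) holds for every $T$ exactly when the method is strictly A-stable. Such a method has a dissipation order $r\ge1$. For arbitrary positive step sizes it satisfies (2) for every $T$ if and only if
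$$\sum_k\left(\bar c_k^{\,2r}+|\Delta^{r-1}\bar c_k|^2\right)=\infty,\qquad\bar c_k=\min\{c_k,1\},\tag{4}$$
where $\Delta$ is the backward difference. The methods of [17] have $r=1$, and every $r$ occurs. We do not treat the relative error criterion of [17].

The constant step size case follows quite directly from Dahlquist's theorem. The difficulty lies in variable step sizes, for which we know of no earlier result of this generality. Our main tool is an estimate that combines the monotonicity inequalities between all pairs of iterates. The use of such inequalities is related to the multiplier technique of Nevanlinna and Odeh [14], but our weights depend on the step sizes. The continuous-time background is the description of limit sets by Dafermos and Slemrod [7].

Section 2 collects consequences of Dahlquist's theorem, and Section 3 proves the estimate. Section 4 establishes the linear test. Section 5 contains the explicit criteria and examples.

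## 2. Orbits and the energy identity

Let $D$ be the closed unit disc, and put
$$a(\zeta)=1-\sum_{j=1}^m\alpha_j\zeta^j,\qquad b(\zeta)=1+\sum_{j=1}^m\beta_j\zeta^j.$$
Power series act on sequences through $(\zeta y)^k=y^{k-1}$. We write $\Delta=1-\zeta$, and $cy$ for the sequence $c_ky^k$. Steps 1 and 3 then say that $ax+bw=0$.

**Definition 1.** The method is

- *A-stable* if $a+\nu b$ has no zero in $D$ whenever $\operatorname{Re}\nu>0$;
- *strongly stable* if $a=(1-\zeta)a_1$, where $a_1$ has no zero in $D$;
- *strictly A-stable* if $a(1)=0$, $b$ has no zero in $D$, and $\operatorname{Re}(a/b)>0$ on $D\setminus\{1\}$.

In the last case $\operatorname{Re}(a\bar b)(e^{it})$ vanishes at $t=0$ to an even order $2r$, and $r$ is the *dissipation order*.

A strictly A-stable method is A-stable. It is also strongly stable, since a multiple zero at $1$ would make $\operatorname{Re}(a/b)$ negative nearby.

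**Definition 2.** The step sizes are *regular* if they are bounded and for each $\theta>0$ there is $\theta'>0$ such that, for all large $k$,
$$\min\{c_k,c_{k+1}\}\le\theta'\implies\max\{c_k,c_{k+1}\}\le\theta.$$

Sequences tending to zero are regular. So are bounded sequences whose ratios $c_{k+1}/c_k$ stay in a compact subset of $(0,\infty)$.

Throughout Sections 2–4 the method is A-stable and $a(1)=0$. The greatest common divisor $d$ of $a$ and $b$ then has no zero in $D$. We cancel it, keeping the names $a,b$ and the normalization $a(0)=b(0)=1$, and we let $m$ be the larger degree. This preserves the notions in Definition 1. Now $b(1)\ne0$, and $a'a+b'b=1$ for some polynomials $a',b'$. By the open mapping theorem, $a/b$ is finite with positive real part in the open disc.

To any sequence $y$ we attach
$$x=by,\qquad w=-ay,\qquad Y^k=(y^k,\dots,y^{k-m+1}),$$
so that $y=b'x-a'w$. Subscripts, primes and tildes on $y$ pass to $x,w,Y$. For a scalar sequence $\psi$ the corresponding letters are $\xi,\eta,\Psi$. We use Dahlquist's theorem [8, 4] in polarized form.

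**Lemma 1.** *Let $a,b$ be coprime real polynomials whose larger degree is $m$, with $\operatorname{Re}(a/b)>0$ in the open unit disc. There are a positive definite $m\times m$ matrix $G$ and a real polynomial $q$ of degree at most $m$ such that, for all sequences $y,y'$,*
$$\langle Y^k,Y'^k\rangle_G-\langle Y^{k-1},Y'^{k-1}\rangle_G=-\langle x^k,w'^k\rangle-\langle x'^k,w^k\rangle-\langle(qy)^k,(qy')^k\rangle,\tag{5}$$
*where $\langle Y,Y'\rangle_G=\sum G_{ij}\langle Y_i,Y'_j\rangle$.*

Inserting $y^k=\zeta^{-k}$ shows that $|q|^2=2\operatorname{Re}(a\bar b)$ on the unit circle. In particular $q(1)=0$.

We call $y$ an *orbit* if $w^k\in c_kT(x^k)$ for all large $k$. Its early terms are immaterial, and we set them to zero unless otherwise stated. From some index on, an orbit gives an error-free run of Algorithm 1. The next lemma removes the errors by a standard argument; compare [11].

**Lemma 2.** *If $x^k$ converges weakly to a point of $Z$ for every orbit, then the same holds for every run of Algorithm 1 with summable errors, started at any index. The same implication holds for the property $\|w^k\|\to0$.*

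*Proof.* For a run $(\hat x,\hat w)$, the sequence $f=a\hat x+b\hat w$ satisfies $df=0$, so it decays geometrically. With $y=b'\hat x-a'\hat w$ we have $by=\hat x-a'f$ and $-ay=\hat w-b'f$. Hence
$$(by)^k-(I+c_kT)^{-1}\big(((b-a)y)^k\big)$$
is summable. Since $((b-a)y)^k$ depends only on $Y^{k-1}$, this means that $Y^k=F_k(Y^{k-1})$ up to summable errors, where $F_k$ is the exact step.

By (5) and monotonicity, $F_k$ is nonexpansive in the $G$-norm. So the orbit through $Y^n$ stays within $\delta_n$ of $y$, where $\delta_n\to0$. The weak limits of the corresponding sequences $x$ form a norm Cauchy sequence in the closed set $Z$. Both assertions follow. ∎

A *limit translate* of a bounded scalar sequence $f$ is a pointwise limit on $\mathbb Z$ of sequences $k\mapsto f^{k_n+k}$ with $k_n\to\infty$. If $qf\to0$, every limit translate is annihilated by $q$. When $q\ne0$, the Fourier transform shows that *a square summable sequence on $\mathbb Z$ annihilated by $q$ is zero*.

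**Lemma 3.** *Let the method be strongly stable, let $y$ be an orbit, and let $z,z'\in Z$. Then $y$ is bounded, $qy\in\ell^2$, the sequence $\langle x^k-z,w^k\rangle$ is summable, and $\langle x^k,z-z'\rangle$ converges. If the method is strictly A-stable, then also $\Delta^ry\in\ell^2$, $\Delta y\to0$ and $w\to0$ in norm.*

*Proof.* Apply (5) to $y-z/b(1)$ and use $\langle x^k-z,w^k\rangle\ge0$. This gives the first three claims. Hence $\langle w^k,z-z'\rangle$ is summable, and the fourth claim follows from $a_1\Delta x=-bw$.

In the strictly A-stable case $q=\Delta^rq_1$, where $q_1$ has no zero on the unit circle. So $1/q_1$ has summable Fourier coefficients, and $\Delta^ry\in\ell^2$. Suppose that $\|\Delta y^{k_n}\|\ge\delta>0$ with $k_n\to\infty$. For suitable unit vectors $h_n$, a pointwise limit of the sequences $\langle y^{k_n+k},h_n\rangle$ would be a bounded nonconstant polynomial in $k$, which is impossible. Finally, $w=-a_1\Delta y$. ∎

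As in Opial's lemma [16], the fourth claim shows that $\{x^k\}$ has at most one weak cluster point in $Z$.

After a translation we may assume that $0\in Z$. Then $\epsilon_k=\langle x^k,w^k\rangle$ is summable. For large $k$ it is nonnegative, and for every $(u,u^*)\in\operatorname{gph}T$
$$\phi_k:=\epsilon_k-\langle u,w^k\rangle+c_k\langle u-x^k,u^*\rangle=\langle x^k-u,w^k-c_ku^*\rangle\ge0.\tag{6}$$

## 3. Filtering an orbit

In this section the method is strongly stable and $q\ne0$. Write
$$f=b/a_1=\sum f_j\zeta^j,\qquad g=b/a=\sum g_j\zeta^j,\qquad\gamma=f(1).$$
For some $\kappa<1$ we have $f_j=O(\kappa^j)$ and $g_j=\gamma+O(\kappa^j)$. Moreover $\gamma>0$, because $g>0$ on $(0,1)$ and $b(1)\neq0$.

We work on $\mathbb Z$ with numbers $c_k\in[0,1]$ that equal $1$ for all sufficiently negative $k$. Put $t_k-t_l=\sum_{l<i\le k}c_i$. For small $\mu>0$, let $R$ be the lower triangular matrix $b(a+\mu cb)^{-1}$. Thus $R(\cdot,l)=b\chi$, where $\chi$ vanishes before $l$ and $(a+\mu cb)\chi$ is the unit impulse at $l$. The constants in $O(\mu)$ below depend only on the method.

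**Lemma 4.** *There is a positive sequence $\pi$ such that $\omega(k,l)=\pi_k/\pi_l$ satisfies, for $k\ge l$,*
$$R(k,l)=(g_{k-l}+O(\mu))\,\omega(k,l),\qquad\log\omega(k,l)=-\gamma\mu(1+O(\mu))(t_k-t_l)+O(\mu).\tag{7}$$

*Proof.* For small $\mu$, the contraction principle in the ball of $\ell^\infty(\mathbb Z)$ of radius $2\mu\sum|f_j|$ gives a solution of
$$\theta_k=\mu\sum_{j\ge0}f_jc_{k-j}\prod_{0\le i<j}(1+\theta_{k-i}).$$
Define $\pi$ by $\pi_{k-1}=(1+\theta_k)\pi_k$, so that the product equals $\pi_{k-j}/\pi_k$. For a fixed $\kappa_1\in(\kappa,1)$,
$$\log(1+\theta_k)=\mu\sum_j\big(f_j+O(\mu)\kappa_1^j\big)c_{k-j}.$$
Since $\sum_{l<i\le k}c_{i-j}=t_k-t_l+O(j)$, summation gives the second formula.

The column $R_l=R(\cdot,l)$ satisfies $\Delta R_l=f_{\,\cdot-l}-\mu f(cR_l)$. For $\rho^k=R(k,l)\pi_l/\pi_k$, this and the equation for $\theta$ give
$$(1+\theta_k)\Delta\rho^k=f_{k-l}\frac{\pi_l}{\pi_k}+\mu\sum_jf_jc_{k-j}\frac{\pi_{k-j}}{\pi_k}(\rho^k-\rho^{k-j}).$$
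Using $\sum_{k\le n}|\rho^k-\rho^{k-j}|\le j\sum_{k\le n}|\Delta\rho^k|$, we get
$$\sum_{k\le n}|\Delta\rho^k-f_{k-l}|=O(\mu)\Big(1+\sum_{k\le n}|\Delta\rho^k|\Big)$$
for every $n$. So the left side is $O(\mu)$, and $\rho^k=g_{k-l}+O(\mu)$. ∎

For $k<l$ put $\omega(k,l)=\omega(l,k)$. By (7), $\omega$ is bounded, and comparison with integrals gives
$$\sum_lc_l\,\omega(k,l)\le\frac C\mu,\qquad\mu\sum_{j\ge k}c_j\,\omega(j,k)^2\le\frac1{2\gamma}+O(\mu).\tag{8}$$

Now let $y$ be bounded, and constant for all sufficiently negative $k$. Its *filtered sequence* $\tilde y$ is the solution of $(a+\mu cb)\tilde y=ay$ that vanishes in the far past. Then
$$\tilde x=-Rw=(I-\mu Rc)x,\qquad\tilde w=w+\mu c\tilde x=(I-\mu cR)w.\tag{9}$$
Only $\tilde x=(I-\mu Rc)x$ needs comment. It follows from $(a+\mu cb)(y-\tilde y)=\mu cx$ if $y$ vanishes in the far past. The general case follows by truncation, since $R(k,l)$ decays geometrically as $l\to-\infty$. For constant $y$ it gives $\mu\sum_lR(k,l)c_l=1$.

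Define
$$S(k,l)=c_k\langle x^k,w^l\rangle+c_l\langle x^l,w^k\rangle.$$
Along an orbit, monotonicity bounds $S$ from above. The next lemma turns this into a two-sided bound.

**Lemma 5.** *For every sufficiently small $\mu$ there are constants $C$ and $L_0$, independent of $c$, $y$ and $n$, such that*
$$\begin{aligned}&\|\tilde Y^n\|_G^2+\sum_{k\le n}\|(q\tilde y)^k\|^2+\sum_{k,l\le n}\omega(k,l)|S(k,l)|\\&\quad\le C\Big(\sum_{k\le n}\big(\|(qy)^k\|^2+|\langle x^k,w^k\rangle|\big)+\sum_{k,l\le n}\omega(k,l)S(k,l)^++\max_{n-L_0<k,l\le n}|S(k,l)|\Big).\end{aligned}\tag{10}$$

*Proof.* We first choose a real polynomial $P=\sum_{i=0}^{L_0}P_i\zeta^i$, divisible by $q$, whose autocorrelation $H_j=\sum_iP_iP_{i+j}$ satisfies
$$g_j+H_j\ge3\gamma/4\qquad\text{for all }j\ge0.$$
A large multiple of the indicator of a long interval satisfies this with $7\gamma/8$ in place of $3\gamma/4$. Finitely supported multiples of $q$ are dense in $\ell^2(\mathbb Z)$. Autocorrelation is shift invariant and continuous from $\ell^2$ to $\ell^\infty$. Hence $P$ exists, and it does not depend on $\mu$.

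By (9),
$$2\langle\tilde x^j,\tilde w^j\rangle=2\langle x^j,w^j\rangle-2\mu\sum_lR(j,l)S(j,l)+\mu^2c_j\sum_{k,l}R(j,k)R(j,l)S(k,l).$$
Put $Q=P(I-\mu cR)$. Then $Pc\tilde x=Qcx$ and $P\tilde w=Qw$. Expanding the square of $Pw=P\tilde w-\mu Pc\tilde x$ gives
$$0\le\|(Pw)^j\|^2+2\mu\langle(Pc\tilde x)^j,(P\tilde w)^j\rangle=\|(Pw)^j\|^2+\mu\sum_{k,l}Q(j,k)Q(j,l)S(k,l).$$
Sum (5) for $\tilde y$ over $j\le n$ and add these inequalities. The result is
$$\|\tilde Y^n\|_G^2+\sum_{j\le n}\|(q\tilde y)^j\|^2\le\sum_{j\le n}\big(\|(Pw)^j\|^2-2\langle x^j,w^j\rangle\big)+\mu\sum_{k,l\le n}V(k,l)S(k,l),\tag{11}$$
where $V$ is the symmetric matrix
$$V(k,l)=R(k,l)+R(l,k)-\mu\sum_{j\le n}c_jR(j,k)R(j,l)+\sum_{j\le n}Q(j,k)Q(j,l).$$
All sums converge absolutely, since $S(k,l)=0$ when both indices lie in the far past.

Let $l\le k\le n$. For $j\ge k$, formula (7) gives
$$|R(j,k)R(j,l)|\le\big(\gamma^2+O(\mu)+C\kappa^{j-k}\big)\,\omega(j,k)^2\,\omega(k,l).$$
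By (8), the third term of $V$ is therefore at most $(\gamma/2+O(\mu))\omega(k,l)$ in absolute value. Next,
$$Q(j,l)=P_{j-l}+O(\mu)\,\omega(j,l)\sum_{i=0}^{L_0}c_{j-i}\qquad(j\ge l).$$
By (8) again, the fourth term equals $\sum_{j\le n}P_{j-k}P_{j-l}+O(\mu)\omega(k,l)$. If $l\le n-L_0$, this sum is $H_{k-l}$, which equals $(H_{k-l}+O(\mu))\omega(k,l)$. Also $R(l,k)\ge0$.

Thus $|V|\le C\omega$ everywhere. For small $\mu$ we have $V\ge\gamma\omega/8$ unless both indices exceed $n-L_0$. Split $S$ in (11) into its positive and negative parts, and use $Pw=-(P/q)\,a\,qy$. This gives (10). ∎

To apply the lemma to an orbit, we *splice* it at a large index $j$ with a vector $\bar u$. For $k\le j-m$, replace $y^k$ by $\bar u/b(1)$ and $c_k$ by $1$. For $j-m<k\le j$, replace $c_k$ by $0$. This leaves $x^k,w^k$ unchanged for $k>j$. With $0\in Z$, we have
$$\begin{aligned}S(k,l)&\le c_l\epsilon_k+c_k\epsilon_l&&\text{if }k,l>j,\\S(k,l)&=c_k\langle x^k,w^l\rangle&&\text{if }j-m<l\le j,\\S(k,l)&=\langle\bar u,w^k\rangle&&\text{if }l\le j-m.\end{aligned}\tag{12}$$
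The first line is the inequality $\langle x^k-x^l,c_lw^k-c_kw^l\rangle\ge0$.

Our first application gives an orbit a chain of "derivatives", as if $T$ were linear.

**Lemma 6.** *Let $c_k\le1$, let $y$ be an orbit spliced with $\bar u=0\in Z$, and let $N\ge1$. There are bounded sequences $y_0,\dots,y_N$, vanishing in the far past, such that*

1. *$y=\sum_j\Pi_jy_j$, where $\Pi(\lambda)=\sum_j\Pi_j\lambda^j$ is monic of degree $N$ with positive roots;*
2. *$w_j=cx_{j+1}$ for $j<N$;*
3. *$qy_j\in\ell^2$ for all $j$;*
4. *the Gram matrix $(\langle Y_i^k,Y_j^k\rangle_G)_{i,j}$ converges as $k\to\infty$.*

*Proof.* By Lemma 3, (8) and (12), the right side of (10) is bounded in $n$. Hence, for each small $\mu$, the sequence $y_{(\mu)}=y-\tilde y$ is bounded, $qy_{(\mu)}\in\ell^2$, and $\sum\omega_\mu|S|<\infty$. By (9),
$$x_{(\mu)}=\mu R_\mu cx,\qquad w_{(\mu)}=\mu cR_\mu w=\mu c(x_{(\mu)}-x).$$

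Consider the terms $\langle x^j,w'^j\rangle+\langle x'^j,w^j\rangle$ in (5). For the pairs $(y,y_{(\mu)})$ and $(y_{(\mu)},y_{(\mu')})$ they are, respectively,
$$\mu\sum_lR_\mu(j,l)S(j,l),\qquad\mu\mu'c_j\sum_{k,l}R_\mu(j,k)R_{\mu'}(j,l)S(k,l).$$
By (7) and (8), their absolute sums over $j$ are at most $C\sum(\omega_\mu+\omega_{\mu'})|S|$. So all $G$-inner products among these sequences converge.

Take distinct small $\mu_1,\dots,\mu_N>0$ and put $\Pi=\prod(\lambda-\mu_i)$. Define a linear map on rational functions by $1\mapsto y$ and $\mu_i/(\mu_i-\lambda)\mapsto y_{(\mu_i)}$. Let $y_j$ be the image of $\lambda^j/\Pi$. Property 2 follows from the formula for $w_{(\mu)}$, because
$$\lambda\,\frac\mu{\mu-\lambda}=\mu\Big(\frac\mu{\mu-\lambda}-1\Big).$$
The other properties hold by linearity. ∎

The second application allows unbounded step sizes.

**Proposition 1.** *If the method is strictly A-stable and $\limsup c_k>0$, then for every orbit $\{x^k\}$ converges weakly to a point of $Z$.*

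*Proof.* Rescaling $T$, we may assume that $c_k>1$ infinitely often. Let $x^n\rightharpoonup\bar x$ along a subsequence, to which all limits below refer. By Lemma 3 it suffices to show that $\bar x\in Z$.

Let $j=j(n)$ be the last index $j\le n$ with $c_j>1$. Then $j\to\infty$, and $v^j:=w^j/c_j\in T(x^j)$ tends to zero. Splice at $j$ with $\bar u=x^j$, and reset the step sizes after $n$ to $1$.

Since $\Delta y\to0$, the $m$ transitional values of $w$ and $qy$ tend to zero. For $j<k\le n$, inequality (6) gives $\langle x^j,w^k\rangle\le\epsilon_k+Cc_k\|v^j\|$. Also $\sum_{l\le j}\omega(k,l)\le C\omega(k,j)$ for $k\ge j$, with $\mu$ fixed. By (8) and (12), the right side of (10) therefore tends to zero, both at $n$ and at $n-1$. Hence $\tilde x^n\to0$.

Suppose that $\langle u-\bar x,u^*\rangle<0$ for some $(u,u^*)\in\operatorname{gph}T$. For the spliced sequence put
$$\chi_l=c_l\langle u-x^l,u^*\rangle-\langle u,w^l\rangle.$$
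By (9),
$$\mu\sum_lR(n,l)\chi_l=\langle u-x^n+\tilde x^n,u^*\rangle+\mu\langle u,\tilde x^n\rangle\to\langle u-\bar x,u^*\rangle<0.$$
On the other hand, $\chi_l\ge-\epsilon_l$ for $j<l\le n$, by (6). For $l\le j$ we have $\chi_l\ge-o(1)$ uniformly, because $\langle u-x^j,u^*\rangle\ge\langle u-x^j,v^j\rangle$.

By (7), there is a fixed $J$ such that $R(n,l)>0$ for $n-l\ge J$. For the remaining $J$ indices, $x^l\rightharpoonup\bar x$ and $w^l\to0$. There $\chi_l\le o(1)$, and hence $\chi_l\to0$. So the lower limit of the sum is nonnegative, a contradiction. By maximality, $\bar x\in Z$. ∎

## 4. The linear test

For $\lambda\ne0$, an orbit of $T_\lambda$ solves $(a+i\lambda cb)\psi=0$ for large $k$. The coefficient of $\psi^{k-m}$ in this equation is nonzero, so the solution can be continued backwards to a run starting at index $0$. Thus the linear test says exactly that the method is strongly stable (the case $\lambda=0$) and that $b\psi\to0$ for all these orbits.

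Until Theorem 1, assume that the test is passed and that $c_k\le1$. By Lemma 2,
$$\lambda\in\mathbb R\setminus\{0\},\quad(a+i\lambda cb)\psi\in\ell^1\quad\Longrightarrow\quad b\psi\to0.\tag{13}$$
Taking $\psi\equiv1$ shows that $\sum c_k=\infty$. For an orbit of $T_\lambda$ with $\lambda\neq0$ we have $\xi\to0$ and $\eta=i\lambda c\xi\to0$, and hence $\psi\to0$. By (5), this forces $q\ne0$. So Section 3 applies.

**Lemma 7.** *There is an $N$, depending only on the method, for which the limiting Gram matrix in Lemma 6 is singular.*

*Proof.* Consider vectors $\chi=(\chi^{1-m},\dots,\chi^L)\in\mathbb C^{L+m}$, so that $a\chi$, $b\chi$ and $q\chi$ are defined at $1,\dots,L$. Put $[\chi]=\sum_{i=1}^m|(q\chi)^i|$. We claim that there are $L>m$, a real $\tau\ne0$ and $C$ such that, whenever $\chi^L=0$ and the step sizes lie in $[0,1]$,
$$\|\chi\|\le C\big([\chi]+\|(a+i\tau cb)\chi\|\big),\qquad|(q\chi)^L|\le\frac{[\chi]}{2m}+C\|(a+i\tau cb)\chi\|.\tag{14}$$

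A solution of $a\chi=0$ converges geometrically to a constant. If $[\chi]=0$, then $q\chi=0$ at all positive indices, by the Cayley–Hamilton theorem. Applying (5) to $\chi$ minus its limit then shows that $\chi$ is constant. So $[\cdot]$ is a norm on the solutions modulo constants, and $|(q\chi)^L|\le[\chi]/(4m)$ for all solutions if $L$ is large.

For a general $\chi$, subtract a vector of norm $O(\|a\chi\|)$ with last entry zero and the same image under $a$. This gives (14) for $\tau=0$, with $4m$ in place of $2m$. Since
$$\|a\chi\|\le\|(a+i\tau cb)\chi\|+C|\tau|\|\chi\|,$$
the claim follows for small $|\tau|$.

Take $N=L+1$ and suppose that the limiting Gram matrix is positive definite. On the window $k-L-m<i\le k$, let $E_k(\lambda)$ be the $2L\times(L+m)$ matrix of the map $\chi\mapsto((a+\lambda cb)\chi,\,q\chi)$. Let $\mathbf y_j$ be the restriction of $y_j$ to this window. Writing $E_k(\lambda)=E^0+\lambda E^1$, Lemma 6 gives
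$$E^0\mathbf y_j+E^1\mathbf y_{j+1}=(0,q\mathbf y_j),\qquad j\le L.$$
The right sides have norm at most $d_k$, for a sequence $\{d_k\}\in\ell^2$.

Let $E'(\lambda)$ be a square submatrix of order $L+m$, with determinant $\sum_j\delta_j\lambda^j$. The determinant and the adjugate have degree at most $L$, and the adjugate has bounded coefficients. In the identity $\operatorname{adj}(E')E'=\det(E')I$, apply the coefficient of $\lambda^j$ to $\mathbf y_j$ and sum over $j$. This gives $\|\sum_j\delta_j\mathbf y_j\|\le Cd_k$. By positive definiteness, $|\delta_j|\le Cd_k$ for large $k$.

Thus all maximal minors of $E_k(i\tau)$ are $O(d_k)$. By the Cauchy–Binet formula, so is the product of its singular values. By (14), all singular values but the smallest are bounded away from zero. Hence some unit vector $\varphi_k$ satisfies $\|E_k(i\tau)\varphi_k\|\le Cd_k$. By (14), its last entry is bounded away from zero for large $k$. We rescale it so that this entry is $1$.

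For large $n$, let $\psi$ be the solution of $(a+i\tau cb)\psi=0$ at indices $k>n$ whose initial values are the first $m$ entries of $\varphi_{n+L}$. By (5), $\psi$ is bounded uniformly in $n$ and $q\psi\in\ell^2$. On the first window, $\psi=\varphi_{n+L}+O(d_{n+L})$. For $k\ge n+L$, apply the second inequality of (14) to $\psi-\psi^k\varphi_k$:
$$|(q\psi)^k|\le\frac1{2m}\sum_{i=1}^m|(q\psi)^{k-L+i}|+Cd_k.$$
Taking $\ell^2$ norms and absorbing the first term, we get
$$\sum_{k>n}|(q\psi)^k|^2\le C\sum_{k\ge n}d_k^2=o(1).$$
But $\psi^{n+L}=1+o(1)$. For large $n$, identity (5) now shows that $\|\Psi^k\|_G$ has a positive limit. This contradicts the linear test. ∎

To use the resulting linear relation we need time averages. Let $I_n$ be intervals of integers with $\min I_n\to\infty$ and $t(I_n):=\sum_{k\in I_n}c_k\to\infty$. For a bounded sequence $f$, let $\mathsf M[f]$ be the weak limit of $t(I_n)^{-1}\sum_{k\in I_n}c_kf^k$ along a free ultrafilter. We call any such $\mathsf M$ a *mean*.

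The partial sums of $w=-\Delta a_1y$ are bounded. As in the ergodic theorem of [3], averaging (6) therefore gives $\mathsf M[x]\in Z$. We place the origin at one such point. By Lemma 3,
$$\langle x^k,z\rangle\to0\qquad\text{for all }z\in Z.\tag{15}$$
It follows that $\mathsf M[x]=0$ for every mean. With this origin, take $N$ from Lemma 7 and the sequences $y_j$ from Lemma 6.

For a scalar sequence $\psi$ vanishing in the far past, we have $\Delta\psi=-a_1^{-1}\eta$. Since $b(1)\ne0$ and $b-\gamma a_1$ vanishes at $1$, enlarging $\kappa<1$ if necessary gives
$$\|\Psi^k\|_G\le C|\xi^k|+C\sum_{j\ge0}\kappa^j|\eta^{k-j}|,\qquad|\xi^k-\gamma(a_1\psi)^k|\le C\sum_{j\ge0}\kappa^j|\eta^{k-j}|.\tag{16}$$

**Lemma 8.** *The sequence $y_0$ converges weakly to zero.*

*Proof.* Fix $h\in X$ and put $\psi_j=\langle y_j,h\rangle$. For a complex polynomial $p=\sum p_j\lambda^j$ of degree at most $N$, put $\psi_p=\sum p_j\psi_j$. By Lemma 7, $\psi_p\to0$ for some $p\ne0$. It suffices to show that linear factors can be removed from $p$.

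So let $p=(\lambda-\nu)p_1$ and $\psi=\psi_{p_1}$. By Lemma 6,
$$\eta^k=c_k(\nu\xi^k+o(1)).\tag{17}$$
We will use that, for two bounded sequences whose images under $q$ are square summable, (5) makes the partial sums of $\xi\eta'+\xi'\eta$ bounded.

We first show that $\mathsf M[|\xi|^2]=0$ for every mean. The pair $(\bar\psi,\psi)$ gives $\operatorname{Re}\nu\cdot\mathsf M[|\xi|^2]=0$, so we may assume that $\nu$ is purely imaginary. Put $A=\mathsf M[\bar\xi x]$ in the complexification of $X$, with the inner product extended bilinearly. The pair $(\bar\psi,\langle y,u\rangle)$ shows that
$$t(I_n)^{-1}\sum_{k\in I_n}\bar\xi^k\langle w^k,u\rangle\to\nu\langle A,u\rangle.$$
By (6), $|\sum_{I_n}\bar\xi^k\phi_k|\le C\sum_{I_n}\phi_k$. Divide by $t(I_n)$ and pass to the limit, using $\mathsf M[x]=0$. With a larger $C$, this gives
$$|\langle A,u^*+\nu u\rangle|\le C\langle u,u^*\rangle\qquad\text{for all }(u,u^*)\in\operatorname{gph}T.$$

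If $\nu\ne0$, take $(u,u^*)=(x^k,w^k/c_k)$. We find that $(a-\nu cb)\langle A,y\rangle$ is summable, so $\langle A,x^k\rangle\to0$ by (13). If $\nu=0$, maximality shows that $\operatorname{Re}A/C$ and $\operatorname{Im}A/C$ belong to $Z$, and (15) gives the same conclusion. In both cases $\langle A,\bar A\rangle=\mathsf M[\xi\langle A,x\rangle]=0$. Thus $A=0$.

Let $m_j=\mathsf M[\bar\xi\xi_j]$. The pair $(\bar\psi,\psi_j)$ gives $m_{j+1}=-\bar\nu m_j=\nu m_j$ for $j<N$. Therefore
$$\Pi(\nu)m_0=\sum_j\Pi_jm_j=\langle A,h\rangle=0.$$
The roots of $\Pi$ are positive, so all $m_j$ vanish. Hence $\mathsf M[|\xi|^2]=0$, as claimed.

By (16), (17) and $c_k\le1$, every mean of $\|\Psi\|_G$ is now zero. Moreover, (5) gives
$$\|\Psi^k\|_G^2-\|\Psi^{k-1}\|_G^2=-2c_k\big(\operatorname{Re}\nu\,|\xi^k|^2+o(1)\big)-|(q\psi)^k|^2.$$
Suppose that $\|\Psi^{k_n}\|_G\ge\delta>0$ with $k_n\to\infty$. Choose intervals $I_n$ that start at $k_n$ if $\operatorname{Re}\nu\le0$, and end at $k_n$ otherwise. If $t(I_n)\to\infty$ slowly enough, then $\|\Psi^k\|_G\ge\delta/2$ on $I_n$ for large $n$. The corresponding mean is positive, a contradiction. Thus $\psi\to0$. ∎

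We can now prove the main result.

**Theorem 1.** *Consider Algorithm 1 with given coefficients and step sizes, and assume that*

1. *the method is A-stable and $\sum_j\alpha_j=1$;*
2. *the step sizes are regular, or the method is strictly A-stable.*

*Then the following are equivalent.*

(a) *For every maximal monotone mapping $T$ with a zero on a real Hilbert space, all starting points and all summable errors, $\{x^k\}$ converges weakly to a zero of $T$.*

(b) *The method passes the linear test.*

*Proof.* Clearly (a) implies (b). Assume (b). By Lemma 2 it suffices to consider an orbit. If the method is strictly A-stable and $\limsup c_k>0$, Proposition 1 applies. In all other cases the step sizes are regular, and after rescaling $c_k\le1$. We use the origin and the sequences $y_j$ chosen before Lemma 8.

Fix $h\in\operatorname{dom}T$ and put $\psi_j=\langle y_j,h\rangle$. For large $k$,
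$$\eta_j^k\le Cc_k+\epsilon_k,\qquad0\le j\le N.\tag{18}$$
For $j<N$ this follows from $\eta_j=c\xi_{j+1}$. For $j=N$ it follows from (6) and $\eta_N=\langle w,h\rangle-\sum_{j<N}\Pi_j\eta_j$.

By Lemma 8, $\psi_0\to0$. Suppose that $\psi_{j-1}\to0$ for some $1\le j\le N$. We show that $\xi_j\to0$, and that $\psi_j\to0$ if $j<N$.

Since $c\xi_j=-\Delta a_1\psi_{j-1}$, we have, for intervals $I$,
$$\sum_{k\in I}c_k\xi_j^k\to0\qquad\text{as }\min I\to\infty.\tag{19}$$
Put $\sigma=\gamma a_1\psi_j$. By (18), $\Delta\sigma^k\ge-C_1c_k-\gamma\epsilon_k$ for some constant $C_1$.

If $c_{k_n}\to0$, regularity gives $c_{k_n+i}\to0$ for every $i\in\mathbb Z$. A limit translate of $\eta_j$ along $k_n$ is then nonpositive by (18), and it has bounded partial sums. It is therefore summable, and so it vanishes. By (16), $\xi_j^{k_n}-\sigma^{k_n}\to0$. Consequently, for each $\delta>0$ there is $\theta>0$, with $4C_1\theta<\delta$, such that for large $k$
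$$c_k\le\theta\implies|\xi_j^k-\sigma^k|\le\delta.$$
Choose $\theta'\le\theta$ as in Definition 2.

Suppose that $\xi_j^{k_n}\ge4\delta$ with $k_n\to\infty$. Then $c_{k_n}\to0$ by (19). Let $I_n$ be the shortest interval starting at $k_n$ with $t(I_n)\ge\theta'$. For large $n$, all its step sizes are at most $\theta$, and $t(I_n)\le2\theta$. So $\sigma^{k_n}\ge3\delta$, and on $I_n$ we have $\sigma\ge2\delta$ and $\xi_j\ge\delta$. This contradicts (19). The case $\xi_j^{k_n}\le-4\delta$ is excluded in the same way, using intervals that end at $k_n$. Thus $\xi_j\to0$.

Now let $j<N$. Using $\eta_j=c\xi_{j+1}$, $c_k\le1$ and (5), we obtain
$$\sum_{k\in I}(\eta_j^k)^2\le\sum_{k\in I}\eta_j^k\xi_{j+1}^k\le C-\sum_{k\in I}\xi_j^k\eta_{j+1}^k,$$
with $C$ independent of $I$. Every limit translate of $\eta_j$ is therefore square summable, and hence zero. So $\eta_j\to0$, and $\psi_j=b'\xi_j-a'\eta_j\to0$.

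By induction all $\xi_j$ tend to zero. Hence $\langle x^k,h\rangle\to0$ for every $h\in\operatorname{dom}T$. Since $\{x^k\}$ is bounded and eventually lies in $\operatorname{dom}T$, it converges weakly to $0\in Z$. ∎

## 5. Explicit criteria

We need a discrete form of the Gagliardo–Nirenberg inequality. Let $u\in\ell^p(\mathbb Z)$, where $2\le p\le\infty$, and let $\Delta^nu\in\ell^2$. Then
$$\Delta^ju\in\ell^{p_j},\qquad\frac1{p_j}=\frac{1-j/n}p+\frac j{2n},\qquad0<j<n.\tag{20}$$
Indeed, Nirenberg [15] proves $\|U^{(j)}\|_{p_j}\le C\|U\|_p^{1-j/n}\|U^{(n)}\|_2^{j/n}$ on the line. Apply this to $U=\sum u^kB(\cdot-k)$, where $B$ is the cardinal B-spline of degree $n$. For $j\le n$, the $L^s$ norm of $U^{(j)}$ is equivalent to the $\ell^s$ norm of $\Delta^ju$.

Call Algorithm 1 *universally convergent* if (2) holds for every maximal monotone $T$ with a zero, all starting points and all summable errors.

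**Theorem 2.** *Consider Algorithm 1 with arbitrary real coefficients.*

1. *With a constant step size, it is universally convergent if and only if the method is strictly A-stable.*
2. *Let the method be strictly A-stable with dissipation order $r$, and let the $c_k$ be arbitrary positive numbers. Then it is universally convergent if and only if (4) holds. If (4) fails, some error-free run for $T_1$ does not converge to zero.*

*Proof.* We begin with part 2. By Lemmas 2 and 3, $\|w^k\|\to0$, so (2) is equivalent to statement (a) of Theorem 1. If $\limsup c_k>0$, then (4) holds and Proposition 1 applies. We may therefore assume that $c_k\to0$, and it remains to compare (4) with the linear test. We use the Leibniz formula
$$\Delta^j(c\xi)=\sum_{l=0}^j\binom jl(\Delta^lc)\,\zeta^l\Delta^{j-l}\xi.\tag{21}$$

Suppose that the test fails. Then for some $\lambda\ne0$ there is an orbit $\psi$ of $T_\lambda$ for which $\|\Psi^k\|_G$ has a positive limit. By Lemma 3, $\Delta\psi\to0$, so $|\xi^k|$ is eventually bounded away from zero. By Lemma 3 and (20), $\Delta^j\psi\in\ell^{2r/j}$ for $1\le j\le r$. For large $k$ we have
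$$i\lambda c\xi=-a_1\Delta\psi.$$
Induction on $j$, using (21) and Hölder's inequality, gives
$$\Delta^jc\in\ell^{2r/(j+1)},\qquad0\le j<r.\tag{22}$$
The cases $j=0$ and $j=r-1$ say that (4) fails.

Conversely, suppose that (4) fails. Then (22) holds by (20). Let $c^{(n)}$ agree with $c$ from index $n$ on and vanish before. Its norms in (22) tend to zero as $n\to\infty$. Let $\psi$ equal $1$ before index $n$ and solve $(a+ic^{(n)}b)\psi=0$. By (5), it is bounded uniformly in $n$, and
$$\Delta\psi=-i\,a_1^{-1}(c^{(n)}\xi).$$
By (21) and induction, $\|\Delta^j\psi\|_{2r/j}\to0$ as $n\to\infty$, for $1\le j\le r$. In particular $\|q\psi\|_2\to0$. For large $n$, identity (5) shows that $\|\Psi^k\|_G$ has a positive limit. So the test fails for $T_1$. This proves part 2, and with it the sufficiency in part 1.

For the necessity in part 1, take $c_k=1$ and use the original polynomials $a,b$. The mapping $T(x)=x-1$ gives $a(1)=0$. Let $\zeta\in D$. If $b(\zeta)=0$, then $x^k=0$, $w^k=\zeta^{-k}$ is a run for the normal cone mapping of $\{0\}\subset\mathbb C$, and it violates (2). If $a(\zeta)+\nu b(\zeta)=0$ with $\operatorname{Re}\nu\ge0$, then $x^k=\zeta^{-k}$, $w^k=\nu x^k$ is a run for $T=\nu I$. It violates (2) unless $\nu=0$ and $\zeta=1$. Hence the method is strictly A-stable. ∎

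*Example 1.* A strongly stable method satisfying (3) is strictly A-stable with $r=1$.

*Proof.* Put $p_\pm(\zeta)=\frac12\sum_j(\alpha_j\pm\beta_j)\zeta^j$. These polynomials have nonnegative coefficients, and $a=1-p_--p_+$, $b=1-p_-+p_+$. Thus $\operatorname{Re}(a\bar b)=|1-p_-|^2-|p_+|^2$. On $D$,
$$|1-p_-|\ge1-\operatorname{Re}p_-\ge1-p_-(1)=p_+(1)\ge|p_+|.$$
Some power of $\zeta$ occurs in both $p_+$ and $p_-$. Equality throughout therefore forces $\zeta^j=1$ whenever $\alpha_j>0$. Then $a(\zeta)=0$, and so $\zeta=1$. Also $b(1)=2p_+(1)>0$. At $\zeta=e^{it}$, the second inequality has slack of order $t^2$ as $t\to0$, which gives $r=1$. ∎

Theorem 2 thus contains [17, Theorem 1] and replaces its condition $\inf c_k>0$ by the necessary and sufficient condition $\sum c_k^2=\infty$. The case $m=1$, $\alpha_1=1$, $\beta_1=0$ is the result of [5].

To obtain any given $r$, take $b=1$ and let $\operatorname{Re}a(e^{it})$ be a positive multiple of $(1-\cos t)^r$. For $r=2$ this gives $\alpha=(\frac43,-\frac13)$, the inertial PPA at the endpoint $\frac13$ excluded in [1]. For $r=3$ it gives $\alpha=(\frac32,-\frac35,\frac1{10})$. With $c_k=k^{-s}$ and $s\ge0$, these methods are universally convergent exactly when $s\le1/(2r)$.

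Theorem 1 also shows that two step sizes can make up for the lack of strict A-stability.

**Corollary 1.** *Let the method be A-stable and strongly stable, with $\operatorname{Re}(a\bar b)$ not identically zero on the unit circle. Let the step sizes lie in a compact subset of $(0,\infty)$. Assume that, for some $\tau\ne\tau'$, a block of $m$ steps equal to $\tau$ followed by $m$ steps equal to $\tau'$ occurs infinitely often. Then statement (a) of Theorem 1 holds.*

*Proof.* Let $\psi$ be an orbit of $T_\lambda$ with $\lambda\ne0$, and let $\psi_\infty$ be a limit translate along the blocks. The sequence $(a+i\lambda\tau b)\psi_\infty$ is annihilated by $q\ne0$ and vanishes at $m$ consecutive indices. So it vanishes identically, and the same holds with $\tau'$. Hence $a\psi_\infty=b\psi_\infty=0$, and $\psi_\infty=0$. Since $\|\Psi^k\|_G$ is eventually nonincreasing, $\psi\to0$. Theorem 1 now applies. ∎

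The last example shows that the corollary covers further methods, and that assumption 2 of Theorem 1 cannot be dropped, even for bounded step sizes.

*Example 2.* Let $m=4$ and $\alpha_1=\alpha_4=\beta_1=\beta_4=\frac12$, with all other coefficients zero. Then $a=1-K$ and $b=1+K$, where $K=(\zeta+\zeta^4)/2$. The method is A-stable and strongly stable. On the unit circle, $\operatorname{Re}(a\bar b)=1-|K|^2$ vanishes exactly at the cube roots of unity.

At $\zeta=e^{2\pi i/3}$ we have $a/b=-i\sqrt3$. So every constant step size $c$ fails for $T_{\sqrt3/c}$. With the step sizes of Corollary 1, however, the method converges for every $T$.

Now let $c_k=2^{-k}$ when $3$ divides $k$, and $c_k=1$ otherwise. These step sizes pass the linear test. To see this, take an orbit of $T_\lambda$ with $\lambda\ne0$, and a limit translate along multiples of $3$. It is bounded and annihilated by $q$, so it is $3$-periodic. On such sequences $K$ acts as $\zeta$. The corresponding limit $s$ of $\xi+\eta$ therefore satisfies
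$$s^{k+3}=\Big(\frac{1-i\lambda}{1+i\lambda}\Big)^2s^k.$$
Periodicity forces $s=0$, and hence the orbit tends to zero.

Nevertheless, take $T=\partial|\cdot|$ on $\mathbb R$. The $3$-periodic sequences
$$x=(1,0,0,\dots),\qquad w=(0,1,-1,\dots)$$
form a run of Algorithm 1, with $e^k=2^{-k}$ at multiples of $3$ and $e^k=0$ otherwise. The errors are summable, and $\{x^k\}$ does not converge.
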